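# A SHORT PROOF OF DAS'S ACTIVE-CONSTRAINT LOGIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Das (1982) gave a logic for choosing the active set in gradient projection when the $m$ constraints that hold as equalities have linearly independent, normalized gradients. For every $m$, the resulting step violates the linear approximation of no dropped constraint. For $m\le3$, the logic finds the unique set that has this property and positive multipliers. A short, self-contained proof is given here. One sign lemma replaces the partitioned inverses, Gram determinants and sign tables of the original. Vanishing multipliers, which the original does not treat, are covered by counting zero as a wrong sign.

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $N=\{1,\dots,m\}$ | Constraints holding as equalities |
| $a_r$, $v$ | Unit constraint gradients; negative objective gradient |
| $p^S$, $\lambda^S$ | Projection of $v$, and multipliers, when $S\subseteq N$ is active |
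| $w_r^S$ | Rate of change of constraint $r$ along the resulting step |
| $\lambda_r$, $\bar\lambda_r$ | Multiplier of $r$ with all constraints active; with $r$ alone active |
| $\lambda_{r,t}$ | Multiplier of $r$ with only $t$ dropped |
| $D$ | Desired active set |

## 1. INTRODUCTION

A gradient-projection step may release one constraint with a negative multiplier without violating it to first order. Releasing a second constraint can turn the step back into the first. An active-constraint logic that drops several constraints must therefore control their interaction.

Sargent (Ref. 2) proposed repeatedly dropping the most negative multiplier. Kelley and Lefton (Ref. 3) gave priority to constraints whose multipliers are negative both alone and in combination. Das (Ref. 1) found that both rules can fail with three constraints and constructed a replacement. His main result, for independent and normalized gradients, has two parts.

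**(A)** For any number of constraints, his logic violates no dropped constraint to first order. This rests on his Theorem 2, on sequential dropping.

**(B)** For at most three constraints, exactly one active set has this property together with positive multipliers, and the logic finds it. This is the content of his Chapters 4 and 5.

Das proves (A) by an induction that uses a Schur complement, the inverse of a partitioned matrix and a ratio of Gram determinants. For three constraints, (B) uses eighteen sign implications and a division into cases by the signs of the multipliers. Existence and uniqueness are argued by tables of 64 cases, which are carried out for two sign patterns.

The proof below inverts no matrix and enumerates no sign patterns. Both parts come from Lemma 1, which is obtained by computing the distance between two projections. For (A), Das's order of induction is retained, and the saving is the removal of all the matrix algebra beneath it. For (B), the case analysis is replaced by showing directly that each test in the rule recognizes the desired set.

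The ingredients have precedents. Existence and uniqueness for all $m$ follow from a theorem of Samelson, Thrall and Wesler (Ref. 4). The nearest-point argument for them is standard (Ref. 5, Chapter 7; Ref. 6, Theorem 2) and is given here in full. Eqn. (2) is the usual uniqueness computation for a positive definite complementarity problem, and Das's eqn. (13) is a matrix form of its positivity for nested sets. Lemma 1 is a form of the sign non-reversal property (Refs. 7 and 8), which also underlies the cube orientations of Stickney and Watson (Ref. 9). None of these results is assumed. The contribution is the short derivation of the logic, for which no proof other than Das's is known to the writer.

Section 2 fixes the setting, and Section 3 contains the general results. Sections 4 and 5 treat two and three constraints. Section 6 assembles the main theorem.

## 2. REVIEW OF KUHN-TUCKER SCREENING

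Let $f$ be minimized subject to inequalities $g_r\le0$. At a given feasible point, let those indexed by $N$ hold as equalities, with linearly independent gradients. Fix a symmetric positive definite matrix $H$, and write $\langle y,z\rangle=y^THz$, with norm $|y|$. Scale the constraints so that their gradients $a_r$ have norm one, and put $v=-f_x$.

For $S\subseteq N$, orthogonal projection gives a unique decomposition

$$v=p^S+\sum_{r\in S}\lambda_r^S a_r,\qquad \langle a_r,p^S\rangle=0\quad(r\in S).\tag{1}$$

Set $\lambda_r^S=0$ for $r\notin S$. The step direction is $Hp^S$, and $g_r$ changes along it at the rate

$$w_r^S=\langle a_r,p^S\rangle .$$

Thus $\lambda^S$ vanishes off $S$, and $w^S$ vanishes on $S$. Das's multipliers are

$$\lambda_r=\lambda_r^N,\qquad \lambda_{r,t}=\lambda_r^{N\setminus\{t\}},\qquad \bar\lambda_r=\lambda_r^{\{r\}}=\langle a_r,v\rangle=w_r^{\emptyset}.$$

**Definition.** An active set $S$ is *safe* if $w_r^S\le0$ for all $r\notin S$. It is *desired* if it is safe and $\lambda_r^S>0$ for all $r\in S$.

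Das works with strict signs. In the rules of Sections 4 and 5, his tests "$<0$" are written "$\le0$". This changes nothing when no tested multiplier vanishes. The note ending Section 5 shows that a convention is needed when one does.

## 3. GRADIENT PROJECTION

For any $S,T\subseteq N$, eqn. (1) gives $p^S-p^T=\sum_r(\lambda_r^T-\lambda_r^S)a_r$. Taking the inner product with $p^S-p^T$ yields

$$|p^S-p^T|^2=\sum_{r\in T\setminus S}\lambda_r^Tw_r^S+\sum_{r\in S\setminus T}\lambda_r^Sw_r^T.\tag{2}$$

Throughout, sgn takes the values $-1,0,1$.

**Lemma 1.** Let $S\subset T$ and $t\in T\setminus S$. If $\lambda_r^Tw_r^S\le0$ for every other $r\in T\setminus S$, then $\operatorname{sgn}w_t^S=\operatorname{sgn}\lambda_t^T$.

**Proof.** Eqn. (2) gives $\lambda_t^Tw_t^S\ge|p^S-p^T|^2$, which settles the case $p^S\ne p^T$. If $p^S=p^T$, then $w_t^S=w_t^T=0$, and independence gives $\lambda_t^T=\lambda_t^S=0$. ∎

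The first consequence contains Das's Theorem 2, in which the inequalities are strict.

**Theorem 1.** Starting from $N$, let constraints be dropped one at a time, with multipliers recomputed after each drop, until $S$ remains. Suppose that each dropped constraint has a multiplier $\le0$ when it is dropped and $\ge0$ at all earlier stages. Then $S$ is safe. Moreover, $w_t^S<0$ for every $t$ dropped with a negative multiplier.

**Proof.** Go through the dropped constraints from last to first. Let $T$ be the active set just before $t$ is dropped. Every other $r\in T\setminus S$ is dropped later, so $\lambda_r^T\ge0$ by hypothesis and $w_r^S\le0$ by induction. By Lemma 1, $w_t^S$ has the sign of $\lambda_t^T$. ∎

Das's necessary condition (his Theorem 1) can also be read from eqn. (2), with $T=N$. If $S$ is safe and $p^S\ne p^N$, then some dropped constraint has $\lambda_r<0$.

**Theorem 2.** For every $m$ there is exactly one desired set $D$.

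**Proof.** By independence, $|v-\sum_r\mu_ra_r|^2$ tends to infinity with $\mu$, so it attains a minimum on $\mu\ge0$. At a minimizer, put $p=v-\sum_r\mu_ra_r$. The partial derivatives $-2\langle a_r,p\rangle$ are nonnegative and vanish where $\mu_r>0$. Hence $S=\{r:\mu_r>0\}$ has $\lambda^S=\mu$ and $p^S=p$, and it is desired.

If $S$ and $T$ are both desired, the right side of eqn. (2) is $\le0$. Then $p^S=p^T$, so $\lambda^S=\lambda^T$. These vectors have supports $S$ and $T$, so $S=T$. ∎

When $T\setminus S=\{t\}$, the hypothesis of Lemma 1 is vacuous. Therefore

$$\operatorname{sgn}w_t^S=\operatorname{sgn}\lambda_t^{S\cup\{t\}}\qquad(t\notin S),\tag{3}$$

and $D$ can be recognized from multipliers alone:

$$S=D\iff \lambda_r^S>0\ \text{ for all } r\in S\quad\text{and}\quad\lambda_t^{S\cup\{t\}}\le0\ \text{ for all } t\notin S.\tag{4}$$

## 4. THE TWO-CONSTRAINT CASE

### 4.1 Preliminary Steps

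This subsection applies to every $m$. Das's logic always opens with two steps. Here and below, the first step that applies ends the selection.

> **I.** If every $\lambda_r>0$, keep $N$.
>
> **II.** If every $\bar\lambda_r\le0$, keep no constraint.

By eqn. (4), these tests hold exactly when $D=N$ and $D=\emptyset$, respectively. They settle $m\le1$.

For $r\ne t$, one has $w_r^{\{t\}}=\bar\lambda_r-\langle a_r,a_t\rangle\bar\lambda_t$ and $|\langle a_r,a_t\rangle|<1$. With eqn. (3), this gives

$$|\bar\lambda_r|\ge|\bar\lambda_t|\quad\Longrightarrow\quad\operatorname{sgn}\lambda_r^{\{r,t\}}=\operatorname{sgn}w_r^{\{t\}}=\operatorname{sgn}\bar\lambda_r.\tag{5}$$

In particular, $\bar\lambda_r\ge\bar\lambda_t>0$ makes $\{t\}$ unsafe. Hence

$$D=\{t\}\quad\Longrightarrow\quad\bar\lambda_t>\bar\lambda_r\ \text{ for all }r\ne t.\tag{6}$$

These two observations are the substance of Das's Theorems 4 and 5.

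### 4.2 Dual-violator Rule

For $m=2$, the logic continues as follows.

> **III.** If a constraint has both $\lambda_r\le0$ and $\bar\lambda_r\le0$, drop it. Otherwise drop the constraint with $\lambda_r\le0$.

**Theorem 3.** For $m=2$, the rule returns $D$.

**Proof.** If steps I and II fail, write $N=\{i,j\}$ with $D=\{j\}$. By eqn. (4), $\bar\lambda_j>0$ and $\lambda_i\le0$. If $\bar\lambda_i\le0$, the first clause applies to $i$ alone. Otherwise $\lambda_i\bar\lambda_i\le0$, and Lemma 1 with $S=\emptyset$, $T=N$ gives $\lambda_j>0$. The second clause then applies to $i$ alone. ∎

## 5. THE THREE-CONSTRAINT CASE

### 5.1 Active-constraint Logic

Label the constraints so that $\bar\lambda_i\le\bar\lambda_k\le\bar\lambda_j$, breaking ties arbitrarily. After steps I and II, the rule of Ref. 1, Section 5.4, is the following.

> **III (a).** When $|\bar\lambda_i|>\bar\lambda_j$: keep $\{j,k\}$ if $\lambda_{j,i}>0$ and $\lambda_{k,i}>0$, and otherwise keep $\{j\}$.
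>
> **III (b).** When $|\bar\lambda_i|\le\bar\lambda_j$:
>
> (i) keep $\{i,k\}$ if $\lambda_i>0$ and $\lambda_k>0$;
>
> (ii) keep $\{j,k\}$ if $\lambda_i\le0$ and $\lambda_{k,i}>0$;
>
> (iii) keep $\{i,j\}$ if $\lambda_k\le0$ and $\lambda_{i,k}>0$;
>
> (iv) otherwise keep $\{j\}$.

### 5.2 Validity of the Logic

**Theorem 4.** For $m=3$, the rule returns $D$.

**Proof.** Suppose that steps I and II fail. Then $\bar\lambda_j>0$, and by eqn. (6), $D$ is either $\{j\}$ or a pair.

(a) Here $\bar\lambda_i$ is negative and of largest magnitude. By eqn. (5), $i$ has a negative multiplier in each pair containing it, so $D$ is $\{j,k\}$ or $\{j\}$. By eqn. (4), both tested multipliers are positive in the first case, and $\lambda_{k,i}\le0$ in the second.

(b) It suffices to show that each of the tests (i)–(iii) holds exactly when its pair is $D$. Here $\bar\lambda_j$ is positive and of largest magnitude, so eqn. (5) gives

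$$\lambda_{j,i}>0,\qquad\lambda_{j,k}>0,\qquad w_j^{\{k\}}>0,\qquad w_j^{\{i\}}>0.$$

By the first two inequalities, tests (ii) and (iii) are criterion (4) for their pairs.

For $\{i,k\}$, criterion (4) reads $\lambda_j\le0$, $\lambda_{i,j}>0$, $\lambda_{k,j}>0$. Test (i) also forces $\lambda_j\le0$, because step I failed. So assume $\lambda_j\le0$. Then $\lambda_jw_j^{\{k\}}\le0$, and Lemma 1 with $S=\{k\}$, $T=N$, followed by eqn. (3), gives

$$\operatorname{sgn}\lambda_i=\operatorname{sgn}w_i^{\{k\}}=\operatorname{sgn}\lambda_{i,j}.$$

The same argument with $S=\{i\}$ gives $\operatorname{sgn}\lambda_k=\operatorname{sgn}\lambda_{k,j}$. Thus test (i) is equivalent to criterion (4) for $\{i,k\}$. ∎

**Note.** Take orthonormal gradients and $\lambda=\bar\lambda=(0,1,2)$. With every test read strictly, the rule reaches (b)(iv) and keeps only the third constraint. The step then violates the second. With zero counted as a wrong sign, (b)(ii) correctly keeps both.

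## 6. THE GENERAL CASE

The complete logic (Ref. 1, Chapter 6) begins with steps I and II. If neither applies, it uses the rule of Section 4 for $m=2$ and that of Section 5 for $m=3$.

For $m>3$, call a constraint *eligible* if its current multiplier is negative and its multipliers at all earlier stages were positive. The logic drops an eligible constraint with the most negative multiplier, recomputes the multipliers, and repeats until none is eligible.

**Theorem 5 (Das's main result).** Let the gradients of the $m$ constraints holding as equalities be linearly independent and normalized, and let zero multipliers be treated as in Section 2.

**(A)** For every $m$, the logic returns a safe set.

**(B)** For $m\le3$, it returns the desired set, which exists and is unique.

**Proof.** Theorem 2 gives existence and uniqueness. Steps I and II return $D$ whenever they apply, and one of them applies if $m\le1$. Theorems 3 and 4 cover $m=2$ and $m=3$. In the remaining case, the successive drops satisfy the hypothesis of Theorem 1. ∎

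If no multiplier $\lambda_r^S$ with $r\in S$ vanishes, eqn. (3) shows that every dropped constraint has a strictly negative rate. This is the strict form used by Das.

## 7. CONCLUSIONS

Sequential dropping, the dual-violator rule and the three-constraint rule all rest on Lemma 1. The only other tools needed are a nearest-point argument and the bound $|\langle a_r,a_t\rangle|<1$ for independent unit vectors.

As in Ref. 1, the guarantee concerns the linearized constraints at the current point, and for $m>3$ the retained multipliers need not all be positive. Das's computational comparisons and his remarks on cycling between iterations are separate from this theorem and are not addressed here.

## REFERENCES

1. Das, A., *An Active-Constraint Logic for Nonlinear Programming*, Ph.D. Dissertation, Virginia Polytechnic Institute and State University, 1982.

2. Sargent, R. W. H., "Reduced-gradient and Projection Methods for Nonlinear Programming," in *Numerical Methods for Constrained Optimization*, Gill, P. E., and Murray, W., editors, Academic Press, 1974, pp. 149-174. (As described in Ref. 1.)

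3. Kelley, H. J., and Lefton, L., "Variable-Metric Projection Optimization Program Notes," Analytical Mechanics Associates Report, 1978. (As described in Ref. 1.)

4. Samelson, H., Thrall, R. M., and Wesler, O., "A Partition Theorem for Euclidean n-Space," *Proceedings of the American Mathematical Society* 9, 1958, pp. 805-807.

5. Murty, K. G., *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

6. Ekárt, A., Németh, A. B., and Németh, S. Z., "Rapid Heuristic Projection on Simplicial Cones," arXiv:1001.1928, 2010.

7. Fiedler, M., and Pták, V., "On Matrices with Non-positive Off-diagonal Elements and Positive Principal Minors," *Czechoslovak Mathematical Journal* 12, 1962, pp. 382-400.

8. Gale, D., and Nikaido, H., "The Jacobian Matrix and Global Univalence of Mappings," *Mathematische Annalen* 159, 1965, pp. 81-93.

9. Stickney, A., and Watson, L., "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem," *Mathematics of Operations Research* 3, 1978, pp. 322-333.
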